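# On the Attainable Connection Strengths of Graphical Models for Non-Stationary Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for graphical model selection from non-stationary Gaussian samples assume that every edge has a large average connection strength. We determine how large these strengths can be on a given graph. If the graph has no triangle, the attainable vectors of average squared partial correlations fill Edmonds' matching polytope, scaled by an explicit function of the condition number. The fractional chromatic index then gives the fewest samples with which all edges of a process on that graph can be detected. Compared with i.i.d. samples, non-stationarity can strengthen the weakest edge by a factor of at most 4 on triangle-free graphs, and of order at most $\sqrt s$ on graphs of degree $s$. Both bounds are sharp. Finally, having a decorrelating transform is itself a restriction. It imposes parity inequalities that a process of period two violates, and on some graphs it reduces strength $\epsilon$ to $\epsilon^2$, the largest possible loss.

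## I. Introduction

Graphical model selection (GMS) infers from samples which components of a system are conditionally dependent. Its difficulty is governed by the weakest edge of the conditional independence graph (CIG). For i.i.d. Gaussian samples, lower bounds [2] and upper bounds [3], [4] on the sample size grow as the inverse square of the smallest partial correlation on an edge.

Tran, Abramenko and Jung [1] extended this picture to samples that are i.i.d. only within blocks. They motivate this model by processes that some transform, such as the discrete Fourier transform (DFT), decorrelates. They average the strength of each edge over the blocks and show that, for long enough blocks, order $(\beta/\rho_{\min}^2)\log p$ samples suffice. Here $p$ is the number of components, $\beta$ bounds the condition number, and $\rho_{\min}^2$ bounds the average strengths from below. They remark that positive definiteness limits $\rho_{\min}^2$, but do not determine the limit.

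We ask: *given a graph, which average connection strengths can a non-stationary process on it have?* Edges at a common node compete for strength, and a non-stationary process can serve them in turn. The answer therefore need not be the one for i.i.d. samples.

Earlier results concern a single matrix. Wielandt's inequality bounds one partial correlation in terms of the condition number [5]. The squared partial correlations on a star sum to less than one [6], and a similar bound limits the degree of attractive models [4]. Correlation matrices supported on cycles are treated in [7]. The star inequality also appears in the theory of orthonormal representations [8], in connection with Rosenfeld's theorem on almost orthogonal vectors [9]. It supplies the degree constraints of the matching polytope. We know of no earlier work that obtains the odd-set constraints, describes the attainable region, or compares classes of processes.

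**Contribution.** We describe the attainable region exactly for every triangle-free graph and every condition number (Theorem 1). Both graphs in the experiments of [1] are triangle-free. This yields a lower bound on the sample size that holds for every process on the graph and is asymptotically attained by the best one (Corollary 2).

For arbitrary graphs, we determine the largest admissible $\rho_{\min}^2$ up to a constant factor. With a fixed number of blocks, its growth in $\beta$ is decided by the chromatic number (Theorem 3). We then find the worst-case gaps between i.i.d., block and general processes (Theorems 4 and 5). We do not describe the full region for graphs with triangles.

**Outline.** Section II defines the process classes and Section III states the results. Section IV gives examples. The proofs are in Section V and rest on two matrix inequalities from the Appendix.

*Notation.* We write $\|\cdot\|_2$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, and psd for positive semidefinite. The graph of a Hermitian matrix joins $a\ne b$ when entry $(a,b)$ is nonzero. Inequalities between vectors are entrywise.

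## II. Problem Formulation

We observe jointly Gaussian zero-mean samples $\mathbf x[1],\dots,\mathbf x[N]\in\mathbb R^p$, with components $\mathbf x_i=(x_i[1],\dots,x_i[N])^\top$. The covariance matrix $\mathbf C$ of $(\mathbf x_1,\dots,\mathbf x_p)$ is invertible. We partition $\mathbf C$ and $\mathbf K=\mathbf C^{-1}$ into $N\times N$ submatrices $\mathbf C_{ij}$ and $\mathbf K_{ij}$. The CIG contains $\{i,j\}$ exactly when $\mathbf K_{ij}\neq\mathbf 0$.

Fix a graph $G=(V,E)$ with $V=\{1,\dots,p\}$ and maximum degree $s\ge1$. A process is *on $G$* if its CIG is a subgraph of $G$.

**Block Processes.** In the model of [1], the $N=BL$ samples are independent, and the $L$ samples of block $b$ share a precision matrix $\mathbf K^{(b)}$. The case $B=1$ is the i.i.d. model. Two measures of an edge are defined in [1]:
$$
\rho_{ij}^2=\frac1B\sum_{b=1}^B\frac{(K^{(b)}_{ij})^2}{(K^{(b)}_{ii})^2},\qquad
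\kappa_{ij}^2=\frac1B\sum_{b=1}^B\frac{(K^{(b)}_{ij})^2}{K^{(b)}_{ii}K^{(b)}_{jj}} .
$$

**Connection Strengths.** The symmetric measure $\kappa_{ij}^2$ extends to all processes. Let $\sigma_1,\dots,\sigma_N$ be the singular values of $\mathbf R_{ij}=\mathbf K_{ii}^{-1/2}\mathbf K_{ij}\mathbf K_{jj}^{-1/2}$, and put
$$
\kappa_{ij}^2=\frac1N\sum_l\sigma_l^2,\qquad \mu_{ij}=-\frac1{2N}\sum_l\log(1-\sigma_l^2).
$$
Then $N\mu_{ij}$ is the mutual information of $\mathbf x_i$ and $\mathbf x_j$ given the other components. Both quantities are invariant under invertible linear maps applied to each component separately. We collect them in vectors $\boldsymbol\kappa^2,\boldsymbol\mu\in\mathbb R^E$.

**Assumption 1.** *The eigenvalues of $\mathbf C$ lie in $[1,\beta]$, where $1<\beta<\infty$.*

Rescaling $\mathbf K$ changes none of our measures. In proofs and constructions we therefore place the eigenvalues of $\mathbf K$ in $[1,\beta]$ when convenient. We set
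$$
\tau=\Big(\frac{\beta-1}{\beta+1}\Big)^2,\qquad \iota=-\frac12\log(1-\tau),\qquad \theta=\frac{(\beta-1)^2}{4\beta}.
$$

**Decorrelatable Processes.** Let $T$ divide $N$. A process is *$T$-decorrelatable* if there are unitary matrices $\mathbf Q_1,\dots,\mathbf Q_p$ such that every $\mathbf Q_i\mathbf C_{ij}\mathbf Q_j^*$ is block diagonal with $T\times T$ blocks. The transformed precision matrix is then a direct sum of $N/T$ Hermitian matrices of order $pT$, which we call *frames*.

Block processes are $1$-decorrelatable. So are stationary processes with circulant covariance, by the DFT. Cyclostationary processes of period $T$ with block-circulant covariance are $T$-decorrelatable, and every process is $N$-decorrelatable.

**Matching Polytopes.** Let $\mathcal M_T(G)$ be the set of nonnegative $\mathbf z\in\mathbb R^E$ with
$$
\sum_{e\ni i}z_e\le1\quad(i\in V),\qquad
\sum_{e\subseteq\mathcal S}z_e\le\frac{\lfloor T|\mathcal S|/2\rfloor}{T}\quad(\mathcal S\subseteq V). \tag{1}
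$$
This set is convex and closed under decreasing entries towards zero. For even $T$, the second family of constraints follows from the first.

Edmonds' theorem [10], [11, Ch. 31] states that $T\mathcal M_T(G)$ is the convex hull of the nonnegative integer vectors $\mathbf y$ with $\sum_{e\ni i}y_e\le T$ for all $i$. In particular, $\mathcal M_1(G)$ is the convex hull of the matchings of $G$.

The largest constant vector in $\mathcal M_1(G)$ has entries $1/\chi_f'$, where $\chi_f'$ is the fractional chromatic index. This is a rational number in $[s,s+1]$, and it equals $s$ for bipartite graphs [11, Ch. 28].

## III. Attainable Connection Strengths

A simple way to build a process on $G$ is to choose a matching in each block and couple the matched pairs as strongly as Assumption 1 permits. Our main result is that, without triangles, no block process does better.

**Theorem 1.** *Let $G$ be triangle-free and $T\ge1$.*

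*(a) Every $T$-decorrelatable process on $G$ satisfying Assumption 1 has*
$$\boldsymbol\kappa^2\in\tau\mathcal M_T(G),\qquad \boldsymbol\mu\in\iota\mathcal M_T(G).$$

*(b) For every rational $\mathbf z\in\mathcal M_T(G)$, some such process has $\boldsymbol\kappa^2=\tau\mathbf z$ and $\boldsymbol\mu=\iota\mathbf z$. For $T=1$ it can be a block process with any block length.*

*If $G$ contains a triangle, then (a) fails for $T=1$ and every $\beta$.*

The weakest edge of a block process on a triangle-free graph thus has strength at most $\tau/\chi_f'$, and this value is attained.

To turn this into a sample size, fix $B$ and $L$. A *level-$\eta$ test* for $\{i,j\}$ declares this edge with probability at most $\eta$ under every block process that lacks it, regardless of eigenvalues. A process is *$(\eta,\zeta)$-detectable* if each of its edges is declared with probability at least $1-\zeta$ by some level-$\eta$ test.

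**Corollary 2.** *Let $G$ be triangle-free and $\eta,\zeta\in(0,1)$. Every $(\eta,\zeta)$-detectable block process with CIG $G$ that satisfies Assumption 1 has*
$$
N\ge\frac{\chi_f'}{\iota}\Big((1-\zeta)\log\frac1\eta-\log2\Big).
$$
*For fixed $G,\beta,\zeta$ and $\eta\to0$, there is such a process with $N=(1+o(1))(\chi_f'/\iota)\log(1/\eta)$.*

*Proof.* By Theorem 1, some edge has $\mu_{ij}\le\iota/\chi_f'$. Let $P$ be the law of the process. Let $P'$ make $\mathbf x_i$ and $\mathbf x_j$ conditionally independent given the other components, keeping the joint law of each with those components. Then $P'$ is a block process lacking $\{i,j\}$, and $D(P\|P')=N\mu_{ij}$. Applying data processing to the test gives $N\mu_{ij}\ge(1-\zeta)\log(1/\eta)-\log2$.

For the second claim, take the process of Theorem 1(b) with $z_e=1/\chi_f'$, and let $L$ grow with $B$ fixed. Let $\hat\kappa_b$ be the sample partial correlation of $i,j$ in block $b$. Put $a=(L-p+1)/2$ and $\Lambda=-a\sum_b\log(1-\hat\kappa_b^2)$.

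If the edge is absent, the variables $1-\hat\kappa_b^2$ are independent with law $\mathrm{Beta}(a,1/2)$, which stochastically dominates $\mathrm{Beta}(a,1)$. Hence $\Lambda$ is dominated by a $\mathrm{Gamma}(B,1)$ variable, whose upper $\eta$-quantile is $(1+o(1))\log(1/\eta)$. We declare the edge when $\Lambda$ exceeds this quantile. Under the chosen process, $\Lambda/N\to\mu_{ij}=\iota/\chi_f'$ in probability. ∎

The non-symmetric measure $\rho_{ij}^2$ behaves differently, because different blocks can favour opposite directions of an edge. Let $\rho_B^2$ be the supremum of $\min\rho_{ij}^2$ over $B$-block processes on $G$ satisfying Assumption 1, with the minimum over ordered adjacent pairs. Put $\rho_*^2=\sup_B\rho_B^2$. Let $w_B(q)$ be the size of the largest antichain in $\{0,\dots,q\}^B$ under the coordinatewise order, and let $\chi$ be the chromatic number of $G$.

**Theorem 3.** *(a) For every graph, $\theta/(2\chi_f')\le\rho_*^2\le\theta/s$. For triangle-free graphs,*
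$$
\frac{\beta-2}{8\chi_f'}\le\rho_*^2\le\frac{\beta+3}{8\chi_f'} .
$$
*(b) We have $\rho_1^2\le\tau$. For $B\ge2$ and $\beta\ge3$, let $q$ be the least integer with $w_B(q)\ge\chi$. Then*
$$
\frac{(\beta/3)^{1/q}}{4Bs^2}\le\rho_B^2\le\beta^{1/q}.
$$

Two blocks therefore allow strengths of order $\beta^{1/(\chi-1)}$. By Sperner's theorem, strengths of order $\beta$ are possible exactly when $\binom{B}{\lfloor B/2\rfloor}\ge\chi$. Only then can the factor $\beta/\rho_{\min}^2$ in the sample size of [1] stay bounded as $\beta$ grows. Moreover, by part (a), the hypothesis $\rho_{\min}^2\ge24\beta/L$ of [1] already forces $s\le L/96$.

We now drop Assumption 1 and compare process classes. Let $\kappa_{\rm iid}^2$ and $\kappa_{\rm blk}^2$ be the suprema of $\min_{e\in E}\kappa_e^2$ over i.i.d. and block processes on $G$. The Hamming graph $H(m,k)$ has node set $\{1,\dots,k\}^m$ and joins nodes that differ in exactly one coordinate.

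**Theorem 4.** *(a) For every Gaussian process, with strengths $\kappa_e^2$, some i.i.d. process has the same CIG and strengths $(\kappa_e^2)^2$.*

*(b) If $s\ge2$, then $\kappa_{\rm blk}^2/\kappa_{\rm iid}^2\le2\sqrt{s-1}$. For triangle-free graphs the ratio is at most $4(s-1)/s$, and trees approach this value for every $s$.*

*(c) For $H(m,k)$ with $m,k\ge2$,*
$$
\kappa_{\rm blk}^2=\frac1m,\qquad \kappa_{\rm iid}^2\le\frac{(1+k/m)^2}{k(k-1)} .
$$

For $k=m$ we have $s=m(m-1)$, and the ratio is at least $(m-1)/4$. So the order $\sqrt s$ in (b) is sharp. As $k\to\infty$, the bound in (c) tends to $1/m^2$, so the square in (a) is sharp as well.

Theorem 1 might suggest that general processes are never much stronger than decorrelatable ones. With triangles this is false. The square in Theorem 4(a) cannot be improved even if the imitating process may be any $1$-decorrelatable process.

**Theorem 5.** *For all $\epsilon\in(0,1)$ and $\delta>0$, there are a Gaussian process with CIG $G$ and a nonempty set $\mathcal F$ of edges with the following properties.*

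*(i) The process has $\kappa_e^2\ge\epsilon$ for all $e\in\mathcal F$.*

*(ii) Every $1$-decorrelatable process on $G$, of any length and condition number, has $\kappa_e^2\le\epsilon^2+\delta$ for some $e\in\mathcal F$.*

## IV. Examples

### A. Chain and Pentagon

The table gives the supremum of the weakest strength $\kappa_e^2$, without a bound on $\beta$.

| Process class | Chain on $p\ge3$ nodes | Pentagon |
|---|---|---|
| i.i.d. | $1/(4\cos^2\frac{\pi}{p+1})$ | $1/(4\cos^2\frac\pi5)\approx0.382$ |
| Block | $1/2$ | $2/5$ |
| $T$-decorrelatable, $T$ odd | $1/2$ | $1/2-1/(10T)$ |
| $T$-decorrelatable, $T$ even | $1/2$ | $1/2$ |

The last three rows follow from Theorem 1. The first entry is the formula for trees in Section V-C. For the i.i.d. pentagon, the induced chain on four nodes gives the upper bound, and equal positive off-diagonal entries approach it.

On the pentagon, pair $x_i[2n]$ with $x_{i+1}[2n-1]$, taking $i$ modulo 5. Make the pairs independent, each with squared correlation $\tau$. This process has period two and $\sum_e\kappa_e^2=5\tau/2$, which exceeds $2$ once $\beta\ge18$. Every block process on the pentagon has $\sum_e\kappa_e^2\le2$.

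Hence no invertible linear transforms of the five components bring this process into block form. Stacking each period into one vector, as proposed in [1], does give block form, but on ten nodes.

### B. Hamming Graph

The test in the proof of Corollary 2 applies to any graph and needs $(1+o(1))\log(1/\eta)/\min_e\mu_e$ samples. On $H(m,m)$ with $\beta=m+1$, the block process of Section V-C has $\mu_e=\log(4/3)/(2m)$. All its edges are detected from about $7m\log(1/\eta)$ samples.

For $m\ge3$, Theorem 4(c) shows that every i.i.d. process with this CIG has an edge with $\mu_e\le2/(s-4)$. As $\eta\to0$ and then $\zeta\to0$, it needs at least about $\frac12(m^2-m-4)\log(1/\eta)$ samples. On this graph, the best non-stationary data are more informative than any i.i.d. data by a factor of order $\sqrt s$.

## V. Proof of the Main Results

### A. Proof of Theorem 1

*Part (a).* Consider one frame $\mathbf F$, indexed by pairs $(i,a)$ with $a\in\{1,\dots,T\}$. A further unitary transform at each node makes its $T\times T$ diagonal blocks diagonal, without changing its spectrum or the strengths.

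Every edge of the graph of $\mathbf F$ now joins indices whose nodes are adjacent in $G$. This graph is therefore triangle-free. Put
$$
z_{ij}=\frac1T\sum_{a,b}\frac{|F_{(i,a),(j,b)}|^2}{F_{(i,a),(i,a)}F_{(j,b),(j,b)}} .
$$
The vector $\boldsymbol\kappa^2$ is the average of $\mathbf z$ over all frames.

Let $\mathbf R^\pm$ be the matrices that Lemma 7 provides for $\mathbf F$, and define $\mathbf z^\pm$ from them by the same formula. Summing Lemma 6(i) over the $T$ indices of a node gives the first constraint in (1) for $\mathbf z^\pm$. Lemma 6(ii), applied to the principal submatrix on $\mathcal S\times\{1,\dots,T\}$, gives the second. So $\mathbf z^\pm\in\mathcal M_T(G)$.

By Lemma 7, $\mathbf z\le\tau(\alpha\mathbf z^++(1-\alpha)\mathbf z^-)$ with $\alpha\in[0,1]$. Hence $\mathbf z\in\tau\mathcal M_T(G)$, and averaging gives $\boldsymbol\kappa^2\in\tau\mathcal M_T(G)$.

Next, let $\mathbf u,\mathbf v$ be singular vectors of $\mathbf R_{ij}$ for $\sigma_l$. The vectors $\mathbf K_{ii}^{-1/2}\mathbf u$ and $\mathbf K_{jj}^{-1/2}\mathbf v$, placed in components $i$ and $j$, are orthogonal. Lemma 7, applied to the compression of $\mathbf K$ to their span, gives $\sigma_l^2\le\tau$. Convexity of $-\log(1-t)$ on $[0,\tau]$ now yields $\boldsymbol\mu\le(\iota/\tau)\boldsymbol\kappa^2$.

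*Part (b).* By Edmonds' theorem and rationality, $T\mathbf z=B^{-1}\sum_{b=1}^B\mathbf y^{(b)}$ for some nonnegative integer vectors with $\sum_{e\ni i}y^{(b)}_e\le T$. In frame $b$, form $y^{(b)}_{ij}$ pairs between variables of nodes $i$ and $j$, using no variable twice. Give each pair the covariance matrix
$$
\frac12\begin{pmatrix}\beta+1&\beta-1\\ \beta-1&\beta+1\end{pmatrix},
$$
whose eigenvalues are $1$ and $\beta$. Give unpaired variables variance one, and make everything else independent.

Then $N=BT$, and $\mathbf R_{ij}$ has $Nz_{ij}$ nonzero singular values, all equal to $\sqrt\tau$. Repeating each frame $L$ times independently preserves the strengths.

*Triangles.* Use the precision matrix $\mathbf I+(\beta-1)\mathbf 1\mathbf 1^\top/3$ on a triangle and the identity elsewhere. The three strengths sum to $3(\beta-1)^2/(\beta+2)^2>\tau$, which violates (1). ∎

### B. Proof of Theorem 3

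*Part (a).* Fix a block with precision matrix $\mathbf M$ and write $k_i=M_{ii}$. The $i$th diagonal entry of $(\mathbf M-\mathbf I)(\beta\mathbf I-\mathbf M)\succeq0$ gives
$$
\sum_{j\ne i}\frac{M_{ij}^2}{k_i^2}\le\frac{(k_i-1)(\beta-k_i)}{k_i^2}\le\theta .
$$
Averaging over blocks at a node of degree $s$ proves $\rho_*^2\le\theta/s$.

Both inequalities are equalities for a $2\times2$ matrix with eigenvalues $1,\beta$ and $k_i=2\beta/(\beta+1)$. Write the constant vector $1/\chi_f'$ as an average of matchings. Use each matching in two blocks, placing this matrix on its edges in opposite orientations. Then $\rho_{ij}^2\ge\theta/(2\chi_f')\ge(\beta-2)/(8\chi_f')$ for all ordered adjacent pairs.

Now let $G$ be triangle-free. Put $y_{ij}=M_{ij}^2/((k_i-1)(k_j-1))$, with $y_{ij}=0$ if $M_{ij}=0$. Normalize the psd matrix $\mathbf M-\mathbf I$ to unit diagonal on its non-isolated indices. Lemma 6 then shows that $\mathbf y\in\mathcal M_1(G)$. If $k_i\le k_j$, then
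$$
\frac{M_{ij}^2}{k_i^2}+\frac{M_{ij}^2}{k_j^2}
=y_{ij}\Big[\frac{(k_i-1)(k_j-1)}{k_i^2}+\frac{(k_i-1)(k_j-1)}{k_j^2}\Big]
\le y_{ij}\Big[\frac{\beta-1}4+1\Big].
$$
On some edge, the average of $y_{ij}$ over the blocks is at most $1/\chi_f'$. That edge has $\rho_{ij}^2+\rho_{ji}^2\le(\beta+3)/(4\chi_f')$.

*Part (b).* For $B=1$, we have $\min(\rho_{ij}^2,\rho_{ji}^2)\le\kappa_{ij}^2\le\tau$. For $B\ge2$ we use antichains, as in the theory of arc colourings [12].

Suppose that $r=\min\rho_{ij}^2>\beta^{1/q}$. Label node $i$ by the vector with coordinates
$$c_b(i)=\lfloor\log_rK_{ii}^{(b)}\rfloor\in\{0,\dots,q-1\}.$$
For every ordered adjacent pair, some block has $r\le(K^{(b)}_{ij}/K^{(b)}_{ii})^2\le K^{(b)}_{jj}/K^{(b)}_{ii}$, and hence $c_b(j)>c_b(i)$. So adjacent nodes have incomparable labels.

By Dilworth's theorem, $\{0,\dots,q-1\}^B$ splits into $w_B(q-1)<\chi$ chains. These chains colour $G$ properly, a contradiction.

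Conversely, colour $G$ properly by elements $c(i)$ of an antichain in $\{0,\dots,q\}^B$. Let $\mathbf D_b$ be diagonal with entries $(\beta/3)^{c_b(i)/q}$, and let $\mathbf A_G$ be the adjacency matrix. The matrix
$$\mathbf K^{(b)}=\mathbf D_b^{1/2}(2\mathbf I+\mathbf A_G/s)\mathbf D_b^{1/2}$$
has spectrum in $[1,\beta]$. For every ordered adjacent pair, some block has $c_b(j)\ge c_b(i)+1$. In that block, $(K^{(b)}_{ij}/K^{(b)}_{ii})^2\ge(\beta/3)^{1/q}/(4s^2)$. ∎

### C. Proof of Theorem 4

*Part (a).* This is a version of the Schur product theorem. The positive definite matrix $(\mathbf R_{ij})_{i,j}$ factors as $\mathbf V^\top\mathbf V$, where $\mathbf V=[\mathbf V_1,\dots,\mathbf V_p]$ is invertible and $\mathbf V_i^\top\mathbf V_i=\mathbf I$.

The matrices $\mathbf V_i\mathbf V_i^\top/\sqrt N$ are linearly independent. Their Gram matrix under the trace inner product has unit diagonal and off-diagonal entries $\kappa_{ij}^2$. Use it as the precision matrix of an i.i.d. process.

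*Part (b).* By [13], a graph of maximum degree $s\ge2$ has a signed adjacency matrix $\mathbf A$ whose largest eigenvalue is at most $2\sqrt{s-1}$. The precision matrices $\mathbf I-c\mathbf A$ with $0<c<1/(2\sqrt{s-1})$ show that $\kappa_{\rm iid}^2\ge1/(4(s-1))$.

Part (a) gives $\kappa_{\rm iid}^2\ge(\kappa_{\rm blk}^2)^2$. The geometric mean of these two bounds proves the first claim. For triangle-free graphs, Theorem 1 gives $\kappa_{\rm blk}^2=1/\chi_f'\le1/s$, which proves the second.

On a tree, sign changes and rescaling of the variables bring any precision matrix to the form $\mathbf I-\mathbf A$, with $\mathbf A$ nonnegative and of zero diagonal. By monotonicity of the Perron root, $\kappa_{\rm iid}^2=1/\lambda_{\max}(\mathbf A_G)^2$. For growing balls in the $s$-regular tree, $\lambda_{\max}\to2\sqrt{s-1}$ while $\kappa_{\rm blk}^2=1/s$.

*Part (c).* A *line* is a set of $k$ nodes obtained by varying one coordinate. Use $m$ blocks. In block $b$, place the precision matrix $\mathbf I+(\beta-1)\mathbf 1\mathbf 1^\top/k$ on every line in direction $b$. Each edge then has strength
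$$\frac1m\Big(\frac{\beta-1}{\beta+k-1}\Big)^2,$$
which tends to $1/m$ as $\beta\to\infty$. Every node has $m$ pairwise non-adjacent neighbours, so Bessel's inequality gives $\kappa_{\rm blk}^2\le1/m$.

For an i.i.d. process, write the normalized precision matrix $\mathbf I+\mathbf A$ as the Gram matrix of unit vectors $\mathbf v_i$. For a line $h$, let $F_h$ be the Frobenius norm of $\mathbf A$ restricted to $h$. For $i\in h$, put
$$\mathbf w_{ih}=\sum_{j\in h\setminus\{i\}}A_{ij}\mathbf v_j,\qquad a_{ih}=\sum_{j\in h\setminus\{i\}}A_{ij}^2.$$
Then $\langle\mathbf v_i,\mathbf w_{ih}\rangle=a_{ih}$ and $\|\mathbf w_{ih}\|^2\le(1+F_h)a_{ih}$.

Neighbours of $i$ on different lines are non-adjacent, so the vectors $\mathbf w_{ih}$ for $h\ni i$ are orthogonal. Bessel's inequality gives $\sum_{h\ni i}a_{ih}/(1+F_h)\le1$. Summing over $i$, we obtain
$$\sum_h\frac{F_h^2}{1+F_h}\le p.$$
There are $pm/k$ lines, so one of them has $F_h-1<F_h^2/(1+F_h)\le k/m$. Since $F_h^2\ge k(k-1)\min_e\kappa_e^2$, the claim follows. ∎

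### D. Proof of Theorem 5

Following Khot and Vishnoi [14], we quotient a noisy hypercube by a symmetry that prevents any coordinate from being singled out. Here the functions on the cube are matrix-valued, and their second Fourier level has to be controlled.

Choose $r\in(\sqrt\epsilon,1)$ and integers $M,T\ge2$ such that
$$
\Gamma:=r^4+\frac1M+\Big(\frac{81}T+\frac3M\Big)^{1/4}<\epsilon^2+\delta .
$$
Choose $\gamma>0$ with $r+4\gamma<1$ and $(r-4\gamma)/(1+\gamma)\ge\sqrt\epsilon$. Let $D$ be a large multiple of $M$.

**The process.** Let $\mathbf H$ shift $D$ coordinates cyclically by $D/M$ places. For $\mathbf U\in\{\pm1\}^{D\times T}$, set
$$\mathbf Z=D^{-1/2}[\mathbf U,\mathbf H\mathbf U,\dots,\mathbf H^{M-1}\mathbf U].$$
Call $\mathbf U$ *regular* if $\|\mathbf Z^\top\mathbf Z-\mathbf I\|_2\le\gamma$. For uniform $\mathbf U$, each entry of $\mathbf Z^\top\mathbf Z-\mathbf I$ has mean zero and variance at most $2/D$. So $\mathbf U$ is regular with probability tending to one as $D\to\infty$.

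Regularity is preserved by $\mathbf H$ and by signed permutations of the columns. The nodes are the classes $[\mathbf U]$ of regular matrices under signed column permutations. The shift $\mathbf H$ partitions the nodes into orbits. Each orbit has exactly $M$ nodes, because $\mathbf Z$ has linearly independent columns.

Pick a representative $\mathbf U$ for each orbit. The matrix $\mathbf Z(\mathbf Z^\top\mathbf Z)^{-1/2}$ has orthonormal columns and is within $\gamma$ of $\mathbf Z$ in spectral norm. Split it into $M$ groups of $T$ columns, and assign the group corresponding to $\mathbf H^l\mathbf U$ to the node $[\mathbf H^l\mathbf U]$.

Each node $i$ now has a matrix $\mathbf W_i$ with $\mathbf W_i^\top\mathbf W_i=\mathbf I$, and $\mathbf W_i^\top\mathbf W_j=\mathbf 0$ for distinct nodes of one orbit. Define a process with $N=T$ samples by
$$
\mathbf K_{ij}=\mathbf W_i^\top\mathbf W_j\quad(i\ne j),\qquad \mathbf K_{ii}=(1+\gamma)\mathbf I .
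$$
This matrix is positive definite. Its CIG $G$ has no edge inside an orbit.

**The strong edges.** Draw $\mathbf U$ uniformly, and obtain $\mathbf U'$ by flipping each entry independently with probability $(1-r)/2$. Let $\mathcal A$ be the event that both matrices are regular and $\|\mathbf U^\top\mathbf U'/D-r\mathbf I\|_2\le\gamma$. Then $\mathrm P\{\mathcal A\}\to1$ as $D\to\infty$.

On $\mathcal A$, put $i=[\mathbf U]$ and $j=[\mathbf U']$. Up to signed column permutations, $\mathbf W_i$ and $\mathbf W_j$ are within $\gamma$ of $\mathbf U/\sqrt D$ and $\mathbf U'/\sqrt D$. Hence all singular values of $\mathbf W_i^\top\mathbf W_j$ lie in $[r-4\gamma,r+4\gamma]$.

Our choice of $\gamma$ gives $i\ne j$ and $\kappa_{ij}^2\ge\epsilon$. Let $\mathcal F$ be the set of pairs that arise in this way. This proves (i).

**The upper bound.** Take a $1$-decorrelatable process on $G$. Each normalized frame is the Gram matrix of complex unit vectors $\mathbf v_i$, which are orthogonal within every orbit. The strength $\kappa_{ij}^2$ is the average of $|\langle\mathbf v_i,\mathbf v_j\rangle|^2$ over the frames.

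Fix a frame. Let $f(\mathbf U)=\mathbf v_{[\mathbf U]}\mathbf v_{[\mathbf U]}^*$ for regular $\mathbf U$, and $f(\mathbf U)=\mathbf 0$ otherwise. Then $f^2=f$ and $\operatorname{tr}f\le1$. Orthogonality gives $\sum_{l=0}^{M-1}f(\mathbf H^l\mathbf U)\preceq\mathbf I$, so $\mathrm Ef\preceq\mathbf I/M$.

Expand $f$ as a multilinear polynomial in the entries of $\mathbf U$, with Hermitian coefficients. Let $f_d$ be its part of degree $d$, and put $\omega_d=\mathrm E\operatorname{tr}f_d^2$. Orthogonality of the monomials gives
$$
\mathrm E\operatorname{tr}\big(f(\mathbf U)f(\mathbf U')\big)=\sum_dr^d\omega_d,\qquad \sum_d\omega_d\le1,\qquad \mathrm Ef_2^2\preceq\mathrm Ef^2\preceq\mathbf I/M. \tag{2}
$$
Also $\omega_0=\operatorname{tr}\big((\mathrm Ef)^2\big)\le1/M$.

Invariance under sign changes of columns removes every monomial of odd degree in some column. In particular, $\omega_d=0$ for odd $d$, and each monomial of $f_2$ involves a single column. Invariance under column permutations then gives $f_2=\sum_{t=1}^T\mathbf Y_t$, where the $\mathbf Y_t$ are i.i.d., centred, Hermitian and quadratic in column $t$.

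Since $f$ is zero or a rank-one projection,
$$
\omega_2=\mathrm E\operatorname{tr}(ff_2)\le\mathrm E\|f_2\|_2\le(\mathrm E\operatorname{tr}f_2^4)^{1/4}.
$$
We expand the fourth power as in the matrix Rosenthal inequality. Terms in which some index occurs exactly once vanish, and $\operatorname{tr}(\mathbf Y_1\mathbf Y_2\mathbf Y_1\mathbf Y_2)\le\operatorname{tr}(\mathbf Y_1^2\mathbf Y_2^2)$. Therefore
$$
\mathrm E\operatorname{tr}f_2^4\le T\,\mathrm E\|\mathbf Y_1\|_F^4+3\operatorname{tr}\big((\mathrm Ef_2^2)^2\big).
$$
The last term is at most $3/M$ by (2).

Bonami's lemma [15, Ch. 9] states that $\mathrm Eg^4\le81(\mathrm Eg^2)^2$ for every real polynomial $g$ of degree at most two in uniform signs. Apply it to the real and imaginary parts of the entries of $\mathbf Y_1$. Minkowski's inequality then gives
$$\mathrm E\|\mathbf Y_1\|_F^4\le81\big(\mathrm E\|\mathbf Y_1\|_F^2\big)^2=81(\omega_2/T)^2\le81/T^2.$$
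Hence $\omega_2\le(81/T+3/M)^{1/4}$, and the first sum in (2) is at most $\omega_0+\omega_2+r^4\le\Gamma$.

The trace $\operatorname{tr}(f(\mathbf U)f(\mathbf U'))$ is always nonnegative, and on $\mathcal A$ it equals $|\langle\mathbf v_i,\mathbf v_j\rangle|^2$ for an edge $\{i,j\}\in\mathcal F$. Averaging over frames gives $\mathrm P\{\mathcal A\}\min_{e\in\mathcal F}\kappa_e^2\le\Gamma$. For large $D$, this proves (ii). ∎

## Appendix

Theorem 1 rests on the following parity inequality. Its first part and the identity $\operatorname{tr}\mathbf A^3=0$ are familiar from work on almost orthogonal vectors [8], [9]. The cubic $\phi$ below is the Newton–Schulz approximation to the sign function.

**Lemma 6.** *Let $\mathbf R$ be a Hermitian psd matrix of order $n$ with unit diagonal and triangle-free graph. Then*

*(i) $\sum_{b\ne a}|R_{ab}|^2\le1$ for every $a$;*

*(ii) $\sum_{a<b}|R_{ab}|^2\le\lfloor n/2\rfloor$.*

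*Proof.* Write $\mathbf R$ as a Gram matrix of unit vectors. The vectors at the neighbours of $a$ are orthonormal, so (i) is Bessel's inequality. Summing (i) gives (ii) for even $n$.

Let $n$ be odd. The eigenvalues $\lambda_l$ of $\mathbf A=\mathbf R-\mathbf I$ are at least $-1$. Since $\mathbf A$ has zero diagonal and no triangles, $\operatorname{tr}\mathbf A=\operatorname{tr}\mathbf A^3=0$. Put
$$\phi(\lambda)=\frac{3\lambda-\lambda^3}2,\qquad \psi(\lambda)=(1+\lambda)(1-\lambda)^2.$$
Then $\sum_l\phi(\lambda_l)=0$ and $\sum_l\psi(\lambda_l)=n-\operatorname{tr}\mathbf A^2$.

For $\lambda\ge0$,
$$0\le1-\phi(\lambda)=\tfrac12(1-\lambda)^2(2+\lambda)\le\psi(\lambda).$$
For $-1\le\lambda<0$, we have $1+\phi(\lambda)=\frac12(1+\lambda)^2(2-\lambda)\ge0$ and
$$\psi(\lambda)-(1+\phi(\lambda))=\tfrac12(1+\lambda)\lambda(3\lambda-5)\ge0.$$
Thus $|\operatorname{sgn}\lambda-\phi(\lambda)|\le\psi(\lambda)$ for all $\lambda\ge-1$, with the convention $\operatorname{sgn}0=1$. An odd number of signs cannot sum to zero, so
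$$
1\le\Big|\sum_l\operatorname{sgn}\lambda_l\Big|=\Big|\sum_l\big(\operatorname{sgn}\lambda_l-\phi(\lambda_l)\big)\Big|\le n-\operatorname{tr}\mathbf A^2 .
$$
Since $\operatorname{tr}\mathbf A^2=2\sum_{a<b}|R_{ab}|^2$, this is (ii). ∎

The second lemma extends Wielandt's inequality [5] from one entry to all entries at once.

**Lemma 7.** *Let $\mathbf F$ be Hermitian with spectrum in $[1,\beta]$, and let $\alpha=(1+\sqrt\tau)/2$. There are psd matrices $\mathbf R^\pm$, with unit diagonal and the same graph as $\mathbf F$, such that for all $a\ne b$,*
$$
\frac{|F_{ab}|^2}{F_{aa}F_{bb}}\le\tau\big(\alpha|R^+_{ab}|^2+(1-\alpha)|R^-_{ab}|^2\big)\le\tau .
$$

*Proof.* Isolated indices can be removed and afterwards restored with diagonal entry one. Write $\mathbf F=\frac{\beta+1}2(\mathbf I+\sqrt\tau\mathbf A)$, so that $\|\mathbf A\|_2\le1$. Every row of $\mathbf A$ has a nonzero off-diagonal entry, and hence $|A_{aa}|<1$.

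Let $\mathbf R^\pm$ be the psd matrices $\mathbf I\pm\mathbf A$, normalized to unit diagonal. If $A_{ab}\ne0$, the function
$$
h(t)=\frac{|A_{ab}|^2}{(1+tA_{aa})(1+tA_{bb})}
$$
is log-convex, and therefore convex, on $[-1,1]$. The left side of the claimed inequality equals $\tau h(\sqrt\tau)$, and $h(\pm1)=|R^\pm_{ab}|^2\le1$. Since $\sqrt\tau=\alpha\cdot1+(1-\alpha)\cdot(-1)$, convexity gives the result. ∎
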